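# The Exact Sample Complexity of Generalized Lasso Methods with Nonlinear Observations and Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n$-dimensional unit vector from nonlinear Gaussian measurements, when it lies in the range of an $L$-Lipschitz generative model with inputs in a $k$-dimensional ball of radius $r$. The generalized Lasso handles such measurements with a least-squares solver designed for linear ones. We determine how far this principle extends. We allow any algorithm that accesses the model through an exact Lasso solver, called adaptively with arbitrary design matrices and responses. For every nonlinearity with finite mutual information, and $n\gg k\log(Lr)$, the sample complexity of $\epsilon$-recovery is $(1+o(1))\,k\log(Lr)/J_\epsilon$, where $J_\epsilon$ is given by an expected log conditional variance. A constant number of calls suffices above this threshold, and exponentially many are needed below it. The threshold is the same whether or not the nonlinearity is known. We characterize when $J_\epsilon=0$. In that case, for bounded likelihood ratios, we show that Lasso methods need $\Omega(n)$ measurements, although $O(k\log(Lr))$ suffice for exhaustive search.

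## 1 Introduction

In the single index model, one seeks to estimate a unit vector $x^*\in\mathbb R^n$ from
$$y_i=f(\langle a_i,x^*\rangle),\qquad i=1,\dots,m,\tag{1}$$
where the $a_i$ are the rows of a Gaussian matrix $A$, and $f$ is a possibly random nonlinearity. Prior knowledge is expressed by a set $\mathcal K$, which for us is the range of a generative model [4]. The generalized Lasso, or $\mathcal K$-Lasso, is the program
$$\text{minimize }\ \|Ax-y\|_2\quad\text{subject to}\quad x\in\mathcal K.\tag{2}$$
Plan and Vershynin [18] showed that (2) recovers the direction of $x^*$ when $\mathbb E[f(g)g]\ne0$ for $g\sim\mathcal N(0,1)$. Liu and Scarlett [14] proved that about $k\epsilon^{-2}\log L$ measurements suffice under a generative prior. They left sharp constants, lower bounds, and models such as phase retrieval to future work.

The appeal of these results is that one solver, built for linear inverse problems, serves for many measurement devices. However, a user of that solver need not stop at (2). The user can transform the observations, reweight or mix the rows of $A$, add regularizers, and use each solution to design the next problem. This raises the following question:

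*Which nonlinear observation models can be solved with a solver for linear ones, and with how many measurements?*

We answer it with an exact threshold. The solver is treated as an oracle, so our lower bounds need no complexity assumptions and are unrelated to the difficulty of solving (2).

### 1.1 Related Work

The relevant works fall into three groups.

**Generalized Lasso and generative priors:** The guarantees in [14, 18] hold up to unspecified constants, as do later uniform guarantees [1, 8]. Sharp asymptotics are known for a single Lasso with a convex regularizer [21]. For generative priors, information-theoretic lower bounds of order $k\log L$ appear in [11, 15], and 1-bit measurements are treated in [13]. For phase retrieval, maximizing a quadratic form over $\mathcal K$ gives an initialization from $O(k\log L)$ samples [12]; see [16] for misspecified models. Thus, the order of our upper bound is known in many cases. These works do not determine its constant, or limit what adaptive calls can achieve.

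**Mismatched decoding:** The closest antecedent of our formula is due to Wang and Zhang [23]. For i.i.d. Gaussian codebooks, they show that the best *single, symbol-by-symbol* nearest neighbor rule has a rate given by an expected log conditional variance. Our function $J(\theta)$ is the real form of their rate, for a channel with side information of the kind used in approximate message passing [19]. We attain the resulting threshold for every generative model and every signal in its range. Our converse covers all quadratic objectives, including those that couple the measurements and those chosen adaptively.

**Computational lower bounds:** Without a prior, the first two conditional moments of $g$ given $y$ govern whether known efficient methods succeed with $O(n)$ samples [17]. Damian *et al.* [9] formalize this through the *generative exponent*, and prove statistical query and low-degree lower bounds. The same dividing line appears here, for algorithms with unlimited computation. Random codebooks have also been used to prove query lower bounds for diffusion sampling [24].

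### 1.2 Contributions

- In Section 3, we give the exact number of measurements needed by algorithms based on the $\mathcal K$-Lasso. The main step of the converse shows that a quadric carrying non-negligible posterior mass is essentially as large as the typical set of a Gaussian with the same first two moments as the posterior.
- In Section 4, we attain the same threshold without knowing $f$, and also using only unregularized calls.
- In Section 5, we show that for noisy nonlinearities of generative exponent above two, Lasso methods need $\Omega(n)$ measurements.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $B_2^k(r)$ for the ball of radius $r$, and $\mathcal S^{n-1}$ for the unit sphere. The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, its density is $\varphi_d$, and $\varphi=\varphi_1$. The orthonormal Hermite polynomials are $h_j$. Relative entropy, mutual information and quadratic Wasserstein distance are $D(\cdot\|\cdot)$, $\mathrm I(\cdot\,;\cdot)$ and $W_2$. Logarithms are natural. Constants $C,c>0$ may change from line to line, and never depend on $(n,k,L,r)$, $G$ or $x^*$.

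## 2 Problem Setup

### 2.1 Setup and Main Assumptions

We make the following assumptions.

- The vectors $a_i$ are i.i.d. standard Gaussian, and each measurement in (1) uses an independent copy of $f$. No continuity or moment condition is imposed. We write $g\sim\mathcal N(0,1)$ and $y=f(g)$ for a generic measurement.
- The model $G:B_2^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz with range $\mathcal K$, and $x^*\in\mathcal K$ is fixed before the measurements are drawn.
- The error of a unit vector $\hat x$ is $\mathrm{err}(\hat x)=\sqrt{1-\langle\hat x,x^*\rangle^2}$. This ignores the sign, which is not identifiable when $f$ is even or unknown.
- We set $H=k\log(Lr)$. Limits are taken as $Lr\to\infty$, with $f$ and $\epsilon\in(0,1)$ fixed. The dimensions $k$ and $n$ may vary.

**Definition 1.** A *Lasso call* specifies a matrix $B$, a vector $b$, and a proper lower semicontinuous function $\mathrm{pen}:B_2^k(r)\to\mathbb R\cup\{\infty\}$. It returns $z$ and $G(z)$ for some exact minimizer of
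$$\|BG(z)-b\|^2+\mathrm{pen}(z).$$
The call is *plain* if $\mathrm{pen}=0$. An *algorithm* knows $(n,k,L,r)$ and the data, has unlimited computation and randomness, and accesses $G$ only through Lasso calls. It has no control over how ties are broken.

**Remark 1.** Adding a multiple of $\|x\|^2$ makes any quadratic polynomial strictly convex, and changes it on $\mathcal K$ only by a constant. Hence, a plain call can optimize any quadratic over $\mathcal K$. This includes projection and spectral initialization. Penalties allow evaluation of $G$. They also allow sampling from a finite latent set with probabilities proportional to $e^{q(G(z))}$, for any quadratic $q$: take $-\mathrm{pen}$ to be i.i.d. Gumbel on that set, and $\mathrm{pen}=\infty$ elsewhere. This is posterior sampling for a linear Gaussian model, as in [10].

We now define the quantity that determines the threshold. For $\theta\in(0,1]$, let $t,s$ be independent standard Gaussians, and let $y=f(\sqrt{1-\theta}\,t+\sqrt\theta\,s)$. Here $t$ represents the part of the measurement explained by a current estimate, and $s$ represents the remainder. Define
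$$J(\theta)=-\tfrac12\,\mathbb E\log\operatorname{Var}(s\mid t,y),\qquad J_\epsilon=\min_{\epsilon^2\le\theta\le1}J(\theta).\tag{3}$$

A *score* is a function
$$\ell(s;t,y)=\frac{s^2}2-\frac{(s-\mu(t,y))^2}{2\lambda(t,y)}-\frac12\log\lambda(t,y),$$
where $\mu$ and $\lambda>0$ are rational-valued step functions on a finite rational grid. This is the log-likelihood ratio of $\mathcal N(\mu,\lambda)$ to $\mathcal N(0,1)$. For $|\rho|<1$, let $\mathbb E_\rho$ denote expectation when $y=f(\rho t+\sqrt{1-\rho^2}\,s)$. The following is proved in Appendix A.

**Lemma 1.**

1. $J(1-\rho^2)=\sup_\ell\mathbb E_\rho\ell$, and each $\mathbb E_\rho\ell$ is continuous in $\rho$. In particular, the minimum in (3) is attained.
2. $J(\theta)-\frac12\log\theta$ is non-increasing.
3. $0\le J(\theta)\le\mathrm I(s;y\mid t)\le\mathrm I(g;y)$. When these are finite, $J(\theta)=\mathrm I(s;y\mid t)$ if and only if $s$ is Gaussian given $(t,y)$.
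4. $J_\epsilon=0$ if and only if, almost surely,
$$\mathbb E[g\mid y]=0\quad\text{and}\quad\mathbb E[g^2\mid y]=1.\tag{4}$$

### 2.2 Examples of Measurement Models

For linear measurements with $\mathcal N(0,\varsigma^2)$ noise, $J_\epsilon=\frac12\log(1+\epsilon^2/\varsigma^2)$.

For 1-bit measurements $f=\operatorname{sign}$, we have $J(1)=-\frac12\log(1-\frac2\pi)\approx0.506$, whereas $\mathrm I(g;y)=\log2\approx0.693$. Conditioning on $t$ and changing variables gives $J_\epsilon\sim c_1\epsilon$ as $\epsilon\to0$, where
$$c_1=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\mathbb P(g<x)\log\frac1{\operatorname{Var}(g\mid g<x)}\,dx\approx0.53.$$

For phase retrieval, with $f(x)=|x|$ or $x^2$ plus Gaussian noise, we have $\mathbb E[f(g)g]=0$ but $0<J_\epsilon<\infty$.

Finally, choose $0<a<1<a'$ with $a\varphi(a)=a'\varphi(a')$. Let $y$ indicate whether $a<|g|<a'$, and flip it with a fixed probability in $(0,\frac12)$. Since $\int_a^{a'}(x^2-1)\varphi(x)\,dx=0$, this informative 1-bit model satisfies (4).

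## 3 Main Result

**Theorem 1.** Fix $f$, $\epsilon\in(0,1)$ and $R>0$.

(i) Suppose that $R<J_\epsilon$ and $m\ge H/R$. There is an algorithm, whose number of Lasso calls depends only on $(f,\epsilon,R)$, that attains $\mathrm{err}(\hat x)\le\epsilon$ with probability $1-o(1)$, uniformly over $G$ and $x^*\in\mathcal K$.

(ii) Suppose that $R>J_\epsilon$ and $m\le H/R$, and that $\mathrm I(g;y)<\infty$ and $n/H\to\infty$. There is a distribution on $(G,x^*)$ under which every algorithm making $e^{o(H)}$ Lasso calls attains $\mathrm{err}(\hat x)\le\epsilon$ with probability $o(1)$.

For example, Lasso methods need about $1.9\,k\log(Lr)/\epsilon$ one-bit measurements for small $\epsilon$, compared with the $\epsilon^{-2}$ dependence in [14]. By Lemma 1, part (ii) is strictly stronger than the mutual information bound for the same instances, unless the conditional laws are Gaussian.

The condition $\mathrm I(g;y)<\infty$ holds for every finite output alphabet, and for every square-integrable nonlinearity followed by Gaussian noise. Remark 2 shows that it cannot be dropped.

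### 3.1 Proof of Theorem 1(i)

We first describe a procedure that receives advice depending on $x^*$. The advice has a bounded number of possible values, so we can later try them all. The analysis uses an exponential weights potential, as in online prediction [7].

Fix $R<R_1<R_2<J_\epsilon$, and let $\iota=(R_2-R_1)/10$. By Lemma 1 and compactness, there are $\epsilon_1\in(0,\epsilon)$ and a finite set $\mathcal L$ of scores such that $\max_{\ell\in\mathcal L}\mathbb E_\rho\ell>R_2$ whenever $1-\rho^2\ge\epsilon_1^2$.

The procedure maintains a unit vector $\bar x$, initially arbitrary, and a quadratic polynomial $S$, initially zero. Write $\rho=\langle\bar x,x^*\rangle$. The procedure has *succeeded* once $1-\rho^2<\epsilon_1^2$. Until then, define
$$x^\perp=\frac{x^*-\rho\bar x}{\sqrt{1-\rho^2}},\qquad\mathcal U=\{x:|\langle x,x^\perp\rangle|\le\eta\}.$$
The points of $\mathcal U$ are those that reveal little new about $x^*$.

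Each round uses a fresh block of $m_0$ measurements. The advice gives a score $\ell\in\mathcal L$ with $\mathbb E_\rho\ell>R_2$, and the number $\hat\rho$ obtained by rounding $\rho$ towards zero to a multiple of $\delta$. We form the quadratic
$$q(x)=\sum_{i\in\text{block}}\ell\Big(\frac{\langle a_i,x-\hat\rho\bar x\rangle}{\sqrt{1-\hat\rho^2}};\ \langle a_i,\bar x\rangle,\ y_i\Big)-\Lambda H\,(\langle\bar x,x\rangle-\hat\rho)^2.$$
The constants $\eta,\Lambda,\delta$ are supplied by the first of the following two lemmas, both proved in Appendix A.

**Lemma 2.** There is $\eta>0$ with the following property. For every fixed $\beta>0$ and $m_0=\lfloor\beta H\rfloor$, there are $\Lambda,C_1$ such that, for every sufficiently small fixed $\delta>0$, each statement below holds with probability $1-o(1)$ given the earlier rounds.

(a) $|q|\le C_1H$ on $\mathcal K$. For any fixed $\delta'>0$, $|q(x)-q(x')|\le C_1\delta'H$ for all $x,x'\in\mathcal K$ with $\|x-x'\|\le\delta'$.

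(b) $q(x)\ge(R_2-\iota)m_0$ for all $x\in\mathcal K$ with $\|x-x^*\|\le\delta$.

(c) For any finite family $\mathcal M$ in $\mathcal K$ chosen before the round, $\sum_{\mathcal M\cap\mathcal U}e^{S+q}\le e^{2\iota m_0}\sum_{\mathcal M}e^S$.

**Lemma 3.** Suppose that $y$ is not independent of $g$. Consider a list of $M$ unit vectors, one of which has error at most $\epsilon_1<\epsilon$. Given $m'\to\infty$ fresh measurements with $m'\ge C(f,\epsilon,\epsilon_1)\log M$, one can select a vector of error at most $\epsilon$ with probability $1-o(1)$. If $m'/M\to\infty$, this can be done by a rule that does not depend on $(f,\epsilon,\epsilon_1)$.

*Proof of Theorem 1(i).* We use $T$ rounds with $m_0=\lfloor H/(R_1T)\rfloor$, where the constant $T$ is chosen below. Let $\mathcal M$ be the image of a $(\delta/L)$-net of $B_2^k(r)$, counted with multiplicity, with
$$\log|\mathcal M|\le k\log(3Lr/\delta)=(1+o(1))H.$$
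In each round, one call samples $\tilde x\in\mathcal M$ with probability proportional to $e^{S+q}$. The advice then selects one of two actions.

- *Move*, if $|\langle\tilde x,x^\perp\rangle|>\eta/2$. Replace $\bar x$ by the best vector from a fixed finite grid of angles in the span of $\bar x$ and $\tilde x$. Leave $S$ unchanged.
- *Keep*, otherwise. Replace $S$ by $S+q$, and leave $\bar x$ unchanged.

In a move, the projection of $x^*$ onto the span has squared norm at least $\rho^2+\epsilon_1^2\eta^2/4$. With a fine enough grid, $\rho^2$ increases by at least $\epsilon_1^2\eta^2/8$. Hence, there are at most $T_0=8/(\epsilon_1\eta)^2$ moves.

With probability $1-o(1)$, every kept round satisfies
$$\sum_{\mathcal M}e^{S+q}\le e^{\iota m_0}\sum_{\mathcal M\cap\mathcal U}e^{S+q},\tag{5}$$
because when (5) fails, $\tilde x\in\mathcal U$ has probability below $e^{-\iota m_0}$. By Lemma 2(c), each kept round therefore increases $\log\sum_{\mathcal M}e^S$ by at most $3\iota m_0$. On the other hand, $\mathcal M$ contains a point within $\delta$ of $x^*$. After $T'$ kept rounds, Lemma 2(b) gives
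$$(R_2-\iota)m_0T'\le\log\sum_{\mathcal M}e^S\le(1+o(1))H+3\iota m_0T'.$$
Thus, $T'\le(1+o(1))TR_1/(R_2-4\iota)$. Choose $T$ so that $T\big(1-\frac{R_1}{R_2-4\iota}\big)>T_0+1$. Then $T'+T_0<T$, so the procedure succeeds before the rounds run out.

To remove the advice, run all advice sequences, sharing the calls along common prefixes, and list every vector $\bar x$ that appears. The number of calls and the list size are bounded. Lemma 3, applied to the remaining $m-Tm_0=\Omega(H)$ measurements, completes the proof. ∎

### 3.2 Proof of Theorem 1(ii)

We begin with the hard instance. Fix $\theta\in(\epsilon^2,1]$ and $d\le n-1$. Let $e_0$ be a unit vector, and identify $\mathbb R^d$ with a subspace orthogonal to it. Let $\sigma$ be the uniform probability measure on $\mathbb S=\sqrt d\,\mathcal S^{d-1}$.

By a volume bound, $B_2^k(r)$ contains $N=\lfloor(Lr/4)^k\rfloor=e^{(1-o(1))H}$ points $z_j$ at mutual distance at least $4/L$. Draw $u_1,\dots,u_N$ independently from $\sigma$, and let $\alpha_0=\arcsin\sqrt\theta$. On the *cell* $\|z-z_j\|\le\alpha_0/L$, define
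$$G(z)=e_0\cos\alpha+\frac{u_j}{\sqrt d}\sin\alpha,\qquad\alpha=\alpha_0-L\|z-z_j\|.\tag{6}$$
Set $G=e_0$ elsewhere. The cells are disjoint, and $G$ is $L$-Lipschitz with values in $\mathcal S^{n-1}$. Let $j^*$ be uniform, and put $x^*=G(z_{j^*})$ and $u^*=u_{j^*}$. We write $\Pi$ for the conditional law of $u^*$ given the data $(A,y)$ alone.

**Definition 2.** A Borel set $E\subseteq\mathbb S$ is a *sliced quadric* if there are a rank-two orthogonal projection $P$ and a symmetric matrix $M$ such that, for $u'\in\mathbb S$,
$$u\in E,\quad Pu'=Pu,\quad u'^TMu'\le u^TMu\quad\Longrightarrow\quad u'\in E.$$

The next lemma shows that each call can only test whether $u^*$ lies in a small sliced quadric. We let $Q\ge1$ bound the number of calls.

**Lemma 4.** Suppose that $d\ge C(\epsilon,\theta)H$ and $Q=o(N)$. Let $\mathcal T\subseteq\mathbb S$ depend on the data, with $\mathbb P(u^*\in\mathcal T)\to1$. Suppose that, with probability $1-o(1)$ over the data, every sliced quadric $E$ satisfies
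$$\Pi(E\cap\mathcal T)\ge\frac1{HQ}\quad\Longrightarrow\quad\sigma(E)>\frac{HQ}N.\tag{7}$$
Then every algorithm making $Q$ calls attains $\mathrm{err}(\hat x)\le\epsilon$ with probability $o(1)$.

*Proof.* For a given call, let $F_j(u_j)$ be the minimum of the objective on cell $j$. Let $F_0$ be its minimum on the closure of the remaining region. By (6), $F_j(u)$ depends on $u$ only through $\langle u,B^TBe_0\rangle$, $\langle u,B^Tb\rangle$ and $\|Bu\|^2$, and is non-decreasing in the last. Its strict and non-strict sublevel sets are therefore sliced quadrics.

We break ties by the smallest index $j$, and let the call reveal $j$ and $u_j$. The algorithm can compute its answer from this information.

Fix the algorithm's randomness. Consider a *reference run* on the true data, using vectors $u_1,\dots,u_N$ that are i.i.d. from $\sigma$ and independent of $(A,y,j^*,u^*)$. The true run is obtained by replacing $u_{j^*}$ with $u^*$. Let $\mathcal R$ be the set of indices returned in the reference run, so that $\mathbb P(j^*\in\mathcal R)\le Q/N$.

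For $j\notin\mathcal R$, let $E_{j,p}$ be the set of $u$ for which replacing $u_j$ with $u$ would make $j$ the answer to the $p$-th reference call. This is a sublevel set of $F_j$. Let $E_j=\bigcup_pE_{j,p}$. Replacing $u_j$ with $u\notin E_j$ leaves the whole run unchanged. Replacing it with $u\in E_j$ causes $j$ to be returned, at the first $p$ with $u\in E_{j,p}$. Resampling $u_j$ from $\sigma$ preserves the law of the run, and so
$$\mathbb E\big[\sigma(E_j)\mathbf 1\{j\notin\mathcal R\}\big]\le\mathbb P(j\in\mathcal R).$$
Average over $j$ and apply Markov's inequality. Except with probability $Q/N+1/H$, we have $j^*\notin\mathcal R$ and $\sigma(E_{j^*})\le HQ/N$.

The output $\hat x$ of the reference run has error at most $\epsilon$ only if $u^*$ lies in
$$E'=\big\{u:|\langle\hat x,u\rangle|\ge(\sqrt{1-\epsilon^2}-\sqrt{1-\theta})\sqrt d\big\}.$$
This is a sliced quadric with $\sigma(E')\le2e^{-cd}\le1/N$. Given the data, $u^*\sim\Pi$ is independent of $j^*$ and the reference run. Applying (7) to $E'$ and to the $Q$ sets $E_{j^*,p}$ bounds the success probability by $(Q+1)/(HQ)+o(1)=o(1)$. ∎

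The main technical step is the following lemma, proved in Appendix B.

**Lemma 5.** Suppose that $\mathrm I(g;y)<\infty$, $m\to\infty$, $d/m\to\infty$ and $d\le m^2$. Fix $R'>J(\theta)$ and a sequence $\kappa_0=o(m)$. There is a data-dependent set $\mathcal T$ with $\mathbb P(u^*\in\mathcal T)\to1$ such that, with probability $1-o(1)$, every sliced quadric satisfies
$$\Pi(E\cap\mathcal T)\ge e^{-\kappa_0}\quad\Longrightarrow\quad\sigma(E)\ge e^{-mR'}.$$

*Proof of Theorem 1(ii).* By part 2 of Lemma 1, there are $\theta>\epsilon^2$ and $R'$ with $J(\theta)<R'<R$. Extra measurements can be ignored, so we may take $m=\lfloor H/R\rfloor$. Apply Lemma 5 with $d=\min\{n-1,m^2\}$ and $\kappa_0=\log(HQ)$. Since $HQ/N=e^{-(1-o(1))mR}<e^{-mR'}$, condition (7) holds, and Lemma 4 applies. ∎

**Remark 2.** For noiseless phase retrieval $f(x)=|x|$, we have $J_\epsilon\le-\frac12\mathbb E\log g^2<\infty$ but $\mathrm I(g;y)=\infty$. Trying all $2^m$ sign patterns reduces the problem to the noiseless linear model, for which $J_\epsilon=\infty$. By Theorem 1(i) and Lemma 3, $o(H)$ measurements and $e^{o(H)}$ calls then suffice. Thus, part (ii) fails for this model.

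## 4 Variations and Extensions

### 4.1 Unknown Nonlinearities

The generalized Lasso does not require knowledge of $f$. This feature can be retained at the exact threshold.

**Corollary 1.** Let $Q\to\infty$ arbitrarily slowly. There is a single algorithm, making at most $Q$ calls and not depending on $(f,\epsilon,R)$, that attains the recovery guarantee of Theorem 1(i) for every $f$, $\epsilon$ and $R<J_\epsilon$.

*Proof.* The parameters $(\beta,T,\Lambda,\delta)$ and the grid of angles can be taken rational. Parameters and advice sequences then belong to a countable set that does not depend on $f$. Run an initial segment of this set on the first $m-\lceil\sqrt m\rceil$ measurements, skipping entries that need more. Let the segment grow slowly enough that there are at most $Q$ calls and at most $m^{1/4}$ listed vectors. For any fixed $(f,\epsilon,R)$, it eventually contains the finitely many entries used in Section 3.1. The second rule of Lemma 3 selects the output from the remaining measurements. ∎

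### 4.2 Plain Lasso Calls

Section 3.1 uses penalties only for sampling. The following result, proved in Appendix C, removes them.

**Theorem 2.** Suppose that $J_\epsilon>0$, and fix $\zeta>0$. The recovery guarantee of Theorem 1(i) can be attained with at most $e^{\zeta H}$ plain calls. It can also be attained with a bounded number of plain calls when $m\ge C(f,\epsilon)H$.

Consequently, $H/J_\epsilon$ is also the exact threshold for subexponentially many solutions of the unmodified program (2), with arbitrary inputs.

## 5 Nonlinearities Beyond the Reach of the Lasso

When (4) holds, Theorem 1 shows that no constant multiple of $H$ measurements suffices. For noisy models, the gap is much larger. Let $p(\cdot\mid y)$ be the conditional density of $g$ given $y$.

**Theorem 3.** Suppose that (4) holds, and that $K^{-1}\le p(\cdot\mid y)/\varphi\le K$ for a constant $K$. For every $\epsilon\in(0,1)$, there is $c>0$ such that the following holds when $H\le cn$ and $H/\log^2n\to\infty$. There is a distribution on $(G,x^*)$ under which every algorithm with
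$$m\le cn\qquad\text{and}\qquad Q\le\exp(cH/\log n)$$
attains $\mathrm{err}(\hat x)\le\epsilon$ with probability $o(1)$.

The proof is in Appendix D. The bounded ratio condition holds for every 1-bit model with random bit flips, including the last example of Section 2.2. When $Lr\ge n$, the bound on $Q$ is at least $e^{ck}$.

The order $n$ is optimal whenever $y$ depends on $g$: Lemma 3, applied to a net of $\mathcal S^{n-1}$, uses $O(n)$ measurements and no calls. Applied to a net of $\mathcal K$, it uses $O(H)$ measurements and exponentially many evaluations of $G$. Within this class of models, Lasso methods therefore need $\Theta(H)$ measurements if (4) fails and $\Theta(n)$ if it holds, while exhaustive search needs $O(H)$ in both cases.

## 6 Conclusion

We have determined the number of nonlinear measurements needed by algorithms that access a generative prior through the generalized Lasso. It depends on the nonlinearity only through the conditional variances in (3).

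Our results concern fixed $\epsilon$ and normalized models, and the constant number of calls in Theorem 1(i) is large. The hard model (6) is Lipschitz but has an exponentially long description. Open directions include hard instances given by small networks, attaining the exact threshold with polynomially many plain calls, and solvers for losses of higher degree.

# Supplementary Material

## A Omitted Proofs for Theorem 1(i) (Achievability)

### A.1 Proof of Lemma 1

Let $\mu_*$ and $\lambda_*$ be the mean and variance of $s$ given $(t,y)$. Since $\mathbb E[\mu_*^2+\lambda_*]=1$,
$$J(\theta)=\mathbb E\,D\big(\mathcal N(\mu_*,\lambda_*)\,\|\,\mathcal N(0,1)\big).\tag{8}$$

1. The conditional expectation of $\ell$ given $(t,y)$ is maximized by $(\mu,\lambda)=(\mu_*,\lambda_*)$, where it equals the relative entropy in (8). To approach this value with scores, clip $\lambda_*$ to $[1/M,M]$ and use monotone convergence in $M$. Then approximate both functions in $L^2$ by step functions. For continuity, fix the law of $(g,y)$, and write $t\mid g\sim\mathcal N(\rho g,1-\rho^2)$ and $s=(g-\rho t)/\sqrt{1-\rho^2}$. Dominated convergence applies to the resulting integral.

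2. We have $J(\theta)-\frac12\log\theta=-\frac12\mathbb E\log\operatorname{Var}(g\mid t,y)$. Increasing $\theta$ amounts to adding independent noise to $t$ and rescaling. By the law of total variance and Jensen's inequality, this cannot decrease $\mathbb E\log\operatorname{Var}(g\mid t,y)$.

3. By (8), $\mathrm I(s;y\mid t)$ equals $J(\theta)$ plus the expected relative entropy of the conditional law of $s$ with respect to $\mathcal N(\mu_*,\lambda_*)$. Also, $\mathrm I(s;y\mid t)\le\mathrm I(s,t;y)=\mathrm I(g;y)$.

4. By (8), $J(1)=0$ is equivalent to (4). If $J(\theta)=0$ for some $\theta<1$, then $\mu_*=0$. For every bounded $\psi$ and $j\ge1$, this gives
$$0=\mathbb E[\psi(y)\,s\,h_{j-1}(t)]=\sqrt{j\theta}\,(1-\theta)^{(j-1)/2}\,\mathbb E[\psi(y)h_j(g)].$$
Hence, $y$ is independent of $g$, and (4) again holds. ∎

### A.2 Proof of Lemma 2

Let $A'$ be a standard Gaussian matrix with $O(H)$ rows, and fix $\delta'\in(0,2]$. By Dudley's inequality, $(\mathcal K-\mathcal K)\cap B_2^n(\delta')$ has Gaussian width at most $C\delta'\sqrt H$ once $Lr$ is large. The matrix deviation inequality [22, Ch. 9] then gives, with probability at least $1-e^{-H}$,
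$$\|A'(x-x')\|\le C\delta'\sqrt H\quad\text{for all }x,x'\in\mathcal K\text{ with }\|x-x'\|\le\delta'.\tag{9}$$
Here $C$ does not depend on $\delta'$.

(a) Let $A'$ be the current block, which is independent of $\bar x$. Using (9) with $\delta'=2$, we have $\|A'x\|\le C\sqrt H$ on $\mathcal K\cup\{\bar x\}$ with probability $1-o(1)$. Each score is a quadratic with bounded coefficients, so the sum in the definition of $q$ is at most $C_0H$ in absolute value on $\mathcal K$. Set $\Lambda=C_0/\eta^2$. Both claims now follow from (9) and the Cauchy–Schwarz inequality.

(b) Put $t=\langle a_i,\bar x\rangle$ and $s=\langle a_i,x^\perp\rangle$. At $x=x^*$, the first argument of $\ell$ is $s+O(\delta)(|s|+|t|)$, and the last term of $q$ has size at most $\Lambda H\delta^2$. For small $\delta$, Chebyshev's inequality gives $q(x^*)\ge(R_2-\iota/2)m_0$ with probability $1-o(1)$. Now apply (a).

(c) If $|\langle\bar x,x\rangle-\hat\rho|>\eta$, then $q(x)\le0$ on the event in (a). For any other unit vector $x\in\mathcal U$, the first argument of $\ell$ equals $\alpha_1t+\alpha_2s+\alpha_3\xi$. Here $\xi$ is standard Gaussian and independent of $(t,s,y)$, and $|\alpha_1|+|\alpha_2|+|\alpha_3-1|\le C\eta$.

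Since $\ell$ is a log-likelihood ratio, $\mathbb Ee^{\ell(\xi;t,y)}=1$. Uniformly over $\mathcal L$ and $(t,y)$, we have $\ell(x)\le(\frac12-c)x^2+C$ and $|\ell'(x)|\le C(1+|x|)$. The mean value theorem therefore gives
$$\mathbb Ee^{\ell(\alpha_1t+\alpha_2s+\alpha_3\xi;\,t,y)}\le1+C\eta\le e^\iota$$
for small $\eta$, chosen independently of $\beta$ and $\delta$. Thus, $\mathbb Ee^{q(x)}\le e^{\iota m_0}$ for these $x$. Markov's inequality, applied to the weighted sum, proves (c). ∎

### A.3 Proof of Lemma 3

Enumerate the rationals as $r_1,r_2,\dots$, and define the $\ell_2$-valued feature
$$\Phi(s,y)=\big(2^{-j-l}h_j(s)\mathbf 1\{y\le r_l\}\big)_{j,l\ge1}.$$
For a unit vector $x$ with $\langle x,x^*\rangle=\rho$, we have $\mathbb E\|\Phi(\langle a,x\rangle,y)\|^2\le1$ and
$$\mathbb E\Phi_{jl}(\langle a,x\rangle,y)=\rho^j\,\mathbb E\Phi_{jl}(g,y).$$
Some $\mathbb E\Phi_{jl}(g,y)$ is nonzero, since $y$ depends on $g$. Hence, the norm of the mean feature is strictly increasing in $|\rho|$. Let $3\omega>0$ be the gap between its values at errors $\epsilon_1$ and $\epsilon$.

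Select the vector whose empirical mean feature has the largest norm. By Chebyshev's inequality, all $M$ norms are accurate to within $\omega$ except with probability $M/(m'\omega^2)$. This proves the second claim. For the first, use the median of these norms over groups of $\lceil4/\omega^2\rceil$ measurements. Hoeffding's inequality bounds the failure probability by $Me^{-c\omega^2m'}$. ∎

## B Proof of Lemma 5 (Main Auxiliary Result for Theorem 1(ii))

The proof conditions the posterior on a sliced quadric, shows that this barely changes its mean and covariance, and then bounds the size of the quadric using these two moments alone.

### B.1 General Auxiliary Results

We use the following standard facts.

**(F1)** (Marton's inequality [5, Ch. 8].) If $p$ is a product measure on $\mathbb R^m$, any $\nu$ can be coupled with $p$ so that the expected number of differing coordinates is at most $\sqrt{mD(\nu\|p)/2}$.

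**(F2)** Say that $p$ satisfies $T_2(C)$ if $W_2(\nu,p)^2\le2C\,D(\nu\|p)$ for all $\nu$. A density $e^{-U}$ with $\nabla^2U\succeq\mathrm{Id}$ satisfies $T_2(1)$. After multiplication by a function with values in $[1/K,K]$ and normalization, it satisfies $T_2(K^2)$. These statements follow from the theorems of Bakry–Émery, Holley–Stroock and Otto–Villani [2]. The property $T_2(C)$ passes to products and marginals, and bounds each coordinate variance by $C$.

**(F3)** Quadratic polynomials on a convex body satisfy $\|q\|_{L^4}\le C\|q\|_{L^2}$ under the uniform measure, with an absolute constant [6]. Consequently, $\mathbb P(q\le\mathbb Eq)\ge c_0$ for an absolute constant $c_0>0$.

**(F4)** (Archimedes.) Orthogonal projection onto a subspace of codimension two maps surface area on $\mathbb S$ to $2\pi\sqrt d$ times Lebesgue measure on a ball. Also, $\operatorname{Area}(\mathbb S)$ is within absolute constant factors of $(2\pi e)^{d/2}$, which equals $1/\varphi_d(u)$ for $u\in\mathbb S$.

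**(F5)** For measures $\nu,\nu'$ with means $\mu,\mu'$ and ordered covariance eigenvalues $\lambda_j,\lambda_j'$, define
$$\Delta(\nu,\nu')^2=\|\mu-\mu'\|^2+\sum_j\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\Big)^2.$$
This is a pseudometric, and $\Delta\le W_2$. Indeed, given a coupling $(u,u')$, apply Mirsky's singular value inequality to the operators $x\mapsto\langle x,u-\mu\rangle$ and $x\mapsto\langle x,u'-\mu'\rangle$ from $\mathbb R^d$ to $L^2$.

### B.2 The Size of a Quadric

The first lemma is a maximum entropy bound on a sphere.

**Lemma 6.** Let $\nu$ be a probability measure on $\{x\in\mathbb R^l:\|x\|=\varrho\}$ with mean $\mu$ and covariance $\Sigma$. Put $\chi=1+\|\Sigma-\mathrm{Id}\|_F+\|\Sigma^{1/2}\mu\|$. Suppose that $\operatorname{tr}\Sigma\ge l/2$ and $\chi\le cl$. If $q$ is a quadratic polynomial with $\mathbb E_\nu q\le0$, then
$$\operatorname{Area}\{\|x\|=\varrho,\ q\le0\}\ge\frac{e^{-C\chi}}{\varrho\sqrt l}\,\det(2\pi e\Sigma)^{1/2}.$$

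*Proof.* By adding a multiple of $\|x\|^2-\varrho^2$, we may assume that the Hessian of $q$ is positive semidefinite with a null vector $x_0$. Let $\mathcal C=\{\|x\|\le\varrho,\ q\le0\}$. On every chord parallel to $x_0$, the function $q$ is affine. If the chord meets $\mathcal C$, one of its endpoints therefore has $q\le0$. Projecting along $x_0$ shows that the desired area is at least $\operatorname{vol}(\mathcal C)/(2\varrho)$.

Let $\xi$ be uniform on $B_2^l(\sqrt l)$, so that $\mathbb E\xi\xi^T=\frac l{l+2}\mathrm{Id}$. Put
$$X=\mu+\sqrt{1-\omega}\,\Sigma^{1/2}\xi,\qquad\omega=C'\chi/l\le\tfrac12.$$
Since $q$ is convex and quadratic, $\mathbb Eq(X)\le\mathbb E_\nu q\le0$. By (F3), $q(X)\le0$ with probability at least $c_0$.

Next, $\mathbb E\|X\|^2\le\varrho^2-\omega\operatorname{tr}\Sigma\le\varrho^2-C'\chi/2$. The elementary bounds $\operatorname{Var}\|\xi\|^2\le4$ and $\operatorname{Var}(\xi^TM\xi)\le C\|M\|_F^2$, with $M=\Sigma-\mathrm{Id}$, give $\operatorname{Var}\|X\|^2\le C\chi^2$. For large $C'$, Chebyshev's inequality yields $\mathbb P(\|X\|>\varrho)\le c_0/2$. Hence,
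$$\operatorname{vol}(\mathcal C)\ge\tfrac{c_0}2(1-\omega)^{l/2}\det(\Sigma)^{1/2}\operatorname{vol}B_2^l(\sqrt l).$$
The claim follows from $\operatorname{vol}B_2^l(\sqrt l)\ge c(2\pi e)^{l/2}/\sqrt l$. ∎

We now apply this bound slice by slice. Given a measure $\nu$ on $\mathbb S$ and a rank-two projection $P$, let $\nu_\tau$ be the conditional law given $Pu=\tau$. Call $\tau$ *heavy* if the density of $Pu$ at $\tau$ is at least $1/(2\pi d)$. Since $Pu$ lies in a disk of area $\pi d$, the heavy values have probability at least $1/2$. Write $\phi(\lambda)=\lambda-1-\log\lambda$.

**Lemma 7.** Let $\nu$ be a probability measure on a sliced quadric $E$ with projection $P$. Let $\nu_0$ be a Gaussian measure with largest covariance eigenvalue $\lambda_{\max}$, and let $D_0=D(\nu_0\|\gamma_d)$. Suppose that the following hold for a non-decreasing function $U$ and a number $W\ge1$.

(A) For $2\le j\le d/2$, every orthogonal projection of $\nu$ onto $j$ dimensions has density at most $e^{U(j)}$.

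(B) $\Delta(\nu_\tau,\nu_0)^2\le W$ for almost every heavy $\tau$.

Fix $\delta\in(0,\frac18]$, and let $j_0=\lceil2D_0/\phi(4\delta)+W/\delta\rceil+2$. If $D_0+W\le c\delta d$, then
$$-\log\sigma(E)\le\big(\sqrt{D_0}+C_\delta\sqrt W\big)^2+2U(j_0)+C\Big(j_0+\log d+\sqrt{(\lambda_{\max}+W)(D_0+W)}\Big).$$
Here $C,c$ are absolute, and $C_\delta$ depends only on $\delta$.

*Proof.* Fix a heavy $\tau$ outside a null set, and let $l=d-2$. Let $\mu$ be the mean of $\nu_\tau$, and let $\Sigma$ be its covariance on $\ker P$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_l$. Since $\operatorname{tr}\Sigma+\|\mu\|^2=d$,
$$-\log\det\Sigma\le\|\mu\|^2+\sum_{j\le l}\phi(\lambda_j).\tag{10}$$
Likewise, $2D_0=\|\mu^0\|^2+\sum_j\phi(\lambda_j^0)$ in terms of the mean and eigenvalues of $\nu_0$.

The function $x\mapsto\sqrt{\phi(\max\{x^2,\delta\})}$ is $C_\delta$-Lipschitz on $[0,\infty)$. By (B) and the triangle inequality,
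$$\|\mu\|^2+\sum_{j\le l}\phi(\max\{\lambda_j,\delta\})\le2\big(\sqrt{D_0}+C_\delta\sqrt W\big)^2.\tag{11}$$

It remains to control the eigenvalues below $\delta$. If $\lambda_j<\delta$, then either $\lambda_j^0<4\delta$ or $(\sqrt{\lambda_j}-\sqrt{\lambda_j^0})^2\ge\delta$. There are therefore at most $j_0-2$ such eigenvalues.

By (A), the projection of $\nu_\tau$ onto a fixed subspace of $\ker P$ of dimension at most $j_0-2$ has density at most $2\pi d\,e^{U(j_0)}$. Gaussians maximize entropy, so its covariance $\Sigma'$ satisfies
$$\tfrac12\log\det(2\pi e\Sigma')\ge-U(j_0)-\log(2\pi d).$$
For almost every heavy $\tau$, this holds on a countable dense family of subspaces, and hence on all subspaces by continuity. Choosing the span of the eigenvectors with $\lambda_j<\delta$ gives
$$\tfrac12\sum_{\lambda_j<\delta}\log\frac1{\lambda_j}\le U(j_0)+C(j_0+\log d).\tag{12}$$
Since $\phi(\lambda)\le\log(1/\lambda)$ for $\lambda<1$, inequalities (10)–(12) yield
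$$-\tfrac12\log\det\Sigma\le\big(\sqrt{D_0}+C_\delta\sqrt W\big)^2+U(j_0)+C(j_0+\log d).$$

By Definition 2, $E$ contains every point of the slice $Pu=\tau$ at which $u^TMu\le\mathbb E_{\nu_\tau}[u^TMu]$. We apply Lemma 6 on this slice. The inequality $(\sqrt\lambda-1)^2\le\phi(\lambda)$ and (B) give
$$\|\mu\|^2+\sum_j(\sqrt{\lambda_j}-1)^2\le4D_0+2W,\qquad\|\Sigma\|\le2\lambda_{\max}+2W.$$
Thus, $\chi\le C\sqrt{(\lambda_{\max}+W)(D_0+W)}$. As $\lambda_{\max}\le C(1+D_0)$, the hypotheses of Lemma 6 hold.

Finally, the heavy values have Lebesgue measure at least $\frac12e^{-U(2)}$. By the coarea formula, $\operatorname{Area}(E)$ is at least the integral of the slice areas over these values. Dividing by $\operatorname{Area}(\mathbb S)$ proves the claim. ∎

### B.3 Auxiliary Results for Our Setup

Let $t_i=\langle a_i,e_0\rangle$, let $\tilde A$ be the restriction of $A$ to $\mathbb R^d$, and put $\Gamma=\tilde A\tilde A^T/d$. With probability $1-o(1)$, we have $\|\Gamma-\mathrm{Id}\|\le C\sqrt{m/d}$ [22, Ch. 4]. Choose orthonormal coordinates in which $\tilde A/\sqrt d=[\Gamma^{1/2},0]$, and write
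$$v=(s,w)=\mathsf Au,\qquad\mathsf A=\operatorname{diag}(\Gamma^{1/2},\mathrm{Id}_{d-m}),\qquad s\in\mathbb R^m.$$
At $u=u^*$, the triples $(s_i,t_i,y_i)$ are i.i.d. with the law used in (3). Let $p_i$ be the conditional density of $s_i$ given $(t_i,y_i)$, and let $\psi_i=p_i/\varphi$. By Bayes' rule,
$$\Pi(du)=\frac1Z\prod_{i\le m}\psi_i(s_i)\,\sigma(du).\tag{13}$$
The normalizer $Z$ is the likelihood ratio of the data relative to the law $\mathbb P_0$ under which $\tilde A$ is independent of $(t_i,y_i)_{i\le m}$. In particular, $\mathbb P(Z<1/d)\le1/d$.

Under $\Pi$, the vector $w$ is rotation invariant with $\|w\|^2\le d$. For $m\le d/4$, Gaussian and spherical tail bounds show that, with probability $1-o(1)$, the point $u^*$ satisfies
$$\|v\|_\infty^2\le20\log d.\tag{14}$$

The next lemma shows that the spherical constraint and the slicing cost only a few coordinates.

**Lemma 8.** Suppose that $m\le d/4$ and that the singular values of $\mathsf A$ lie in $[\frac12,2]$. Let $p_0(v)=p(s)\varphi_{d-m}(w)$ be a probability density. Let $\nu$ be a probability measure on $\mathbb S$ whose density with respect to area is at most $e^\kappa\det(\mathsf A)\,p_0(\mathsf Au)$. Suppose that, $\nu$-almost surely, $p(s_I\mid s_{I^c})\le e^{V(|I|)}$ for every $I\subseteq\{1,\dots,m\}$, where $V\ge0$ is non-decreasing. Then:

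(a) Condition (A) holds with $U(j)=\kappa+V(j)+j\log\frac{6(m+j)}j+C\log d$.

(b) For each rank-two $P$, there is a set $I$ of four coordinates such that $v_{I^c}$ has density at most $e^{\kappa+V(2)}d^C\,p_0(v_{I^c})$. This holds under $\nu$, and under $\nu_\tau$ for almost every heavy $\tau$. If $P$ projects onto two coordinates of $w$, then $I$ consists of coordinates of $w$.

*Proof.* Let $O$ be a $j\times d$ matrix with orthonormal rows. Then $Ou=O\mathsf A^{-1}v$, and the singular values of $O\mathsf A^{-1}$ are at least $1/2$. After rotating $w$, which preserves $p_0$, this matrix has at most $m+j$ nonzero columns. By the Cauchy–Binet formula, some set $I_0$ of $j$ columns has a minor of absolute value
$$\omega\ge2^{-j}\binom{m+j}j^{-1/2}.$$
Form $I$ by adding two further coordinates of $w$ to $I_0$.

The linear map $u\mapsto(v_{I^c},Ou)\in\mathbb R^{d-2}$ has Jacobian at least $\omega\det(\mathsf A)/4$. Moreover, $p_0(v)\le e^{V(j)}p_0(v_{I^c})$ holds $\nu$-almost surely. By (F4), the joint density of $(v_{I^c},Ou)$ is at most
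$$8\pi\sqrt d\;\omega^{-1}e^{\kappa+V(j)}\,p_0(v_{I^c}).$$
Integrating over $v_{I^c}$ proves (a). For (b), take $j=2$ and omit the rotation, so that $\omega\ge1/(4d)$. Then either integrate over $\tau$, or divide by the density of a heavy $\tau$. ∎

### B.4 Completion of the Proof

**The typical set.** Let $X_i(x)=x^2+\log^+p_i(x)$. The finite information assumption gives $\mathbb EX_i(s_i)<\infty$. By the de la Vallée-Poussin criterion, there is $\Psi\ge0$ with $\Psi(x)/x\to\infty$ and $\mathbb E\Psi(X_i(s_i))<C_0<\infty$. Define
$$\mathcal T=\Big\{u:\ \sum_i\Psi(X_i(s_i))\le C_0m\ \text{ and (14) holds}\Big\}.$$
By the law of large numbers, $\mathbb P(u^*\in\mathcal T)\to1$.

Take $p(s)=\prod_ip_i(s_i)$, and let $\nu_0$ be the Gaussian with the same mean and covariance as $p_0$. By (8) and the law of large numbers, the following hold with probability $1-o(1)$:
$$D_0=m(J(\theta)+o(1)),\quad\sum_i\int\Psi(X_i)\,p_i\le C_0m,\quad Z\ge\frac1d,\quad\|\Gamma-\mathrm{Id}\|=o(1).\tag{15}$$
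Fix such data. All estimates below are uniform in $E$.

For large $M$, we have $x\le M+\omega(M)\Psi(x)$ for all $x\ge0$, where $\omega(M)\to0$. Define
$$V(j)=\inf_M\{Mj+C_0\,\omega(M)\,m\}.$$
Then $V(j)/m$ depends only on $j/m$, and tends to zero with it. On $\mathcal T$, we have $\sum_{i\in I}X_i(s_i)\le V(|I|)$ for every $I$. This gives the conditional density hypothesis of Lemma 8, and also $\|s\|^2=O(m)$. Similarly, (15) gives $\lambda_{\max}\le1+V(1)=o(m)$.

**Condition (A).** Suppose that $\Pi(E\cap\mathcal T)\ge e^{-\kappa_0}$, and let $\nu=\Pi(\cdot\mid E\cap\mathcal T)$. By (13) and (F4), its area density is at most
$$Cd\,e^{\kappa_0}\varphi_d(u)\prod_i\psi_i(s_i)=Cd\,e^{\kappa_0}p_0(v)\exp\big(\tfrac12s^T(\mathrm{Id}-\Gamma^{-1})s\big).$$
Since $\det\mathsf A=e^{o(m)}$, Lemma 8 applies with $\kappa=o(m)$.

**Condition (B).** For heavy $\tau$, Lemma 8(b) shows that the law of $v_{I^c}$ under $\nu_\tau$ has relative entropy at most $\kappa'=o(m)$ with respect to the corresponding marginal of $p_0$. We couple $v$ with $v^0=(s^0,w^0)\sim p_0$ as follows. Outside $I$, couple the coordinates of $s$ using (F1). Conditionally on them, couple the coordinates of $w$ outside $I$ with a standard Gaussian using (F2). Draw $v^0_I$ independently.

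The expected number of indices with $s_i\ne s_i^0$ is at most $\sqrt{m\kappa'}+4$. Using the definitions of $V$ and $\mathcal T$, together with (15),
$$\mathbb E\|v-v^0\|^2\le4V\big(\sqrt{m\kappa'}+4\big)+2\kappa'+C\log d=o(m).$$
Also, $\|u-v\|^2=\|(\Gamma^{-1/2}-\mathrm{Id})s\|^2=o(m)$ on $\mathcal T$. By (F5), condition (B) holds with $W=o(m)$.

**Conclusion.** Since $d/m\to\infty$, Lemma 7 applies for each fixed $\delta$, and gives
$$-\log\sigma(E)\le mJ(\theta)+2V(j_0)+Cj_0\log\frac{6(m+j_0)}{j_0}+o(m),\qquad\frac{j_0}m\le\frac{2J(\theta)}{\phi(4\delta)}+o(1).$$
As $\delta\to0$, we have $\phi(4\delta)\to\infty$. For a small fixed $\delta$, the right-hand side of the first inequality is therefore eventually below $mR'$. ∎

## C Proof of Theorem 2 (Plain Calls)

**A bounded number of calls.** Use Lemma 2 with $\beta=2/\iota$ and $S=0$, and let $\tilde x$ maximize $q$ over $\mathcal K$. Part (c) gives $q\le3\iota m_0$ on $\mathcal M\cap\mathcal U$, whereas part (b) gives $q(\tilde x)\ge9\iota m_0$. By part (a), for small $\delta$, the net point nearest to $\tilde x$ lies outside $\mathcal U$. Every round is then a move, so $\lfloor T_0\rfloor+1$ rounds suffice. The advice is removed as before.

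**The exact threshold.** We follow Section 3.1, replacing sampling by random hashing in the spirit of [20]. We use fixed scales $\delta_0<\dots<\delta_T=\delta$, chosen in reverse order below. Let $\mathcal M_p$ be a maximal $\delta_p$-separated subset of $\mathcal K$, so that $\log|\mathcal M_p|\le(1+o(1))H$. After $p$ kept rounds, the potential is $\log\sum_{\mathcal M_p}e^S$.

Write $S'=S+q$, and condition on the events of Lemma 2. The earlier argument is unchanged if every kept round satisfies
$$\sum_{\mathcal M_{p+1}}e^{S'}\le e^{\iota m_0}\sum_{\mathcal M_p\cap\mathcal U}e^{S'}.\tag{16}$$
It thus suffices to find a point with $|\langle\tilde x,x^\perp\rangle|>\eta/2$ whenever (16) fails.

Suppose that it fails. Sorting the values of $S'$ and summing the harmonic series gives a level $\upsilon$ for which $\mathcal X=\{x\in\mathcal M_{p+1}:S'(x)\ge\upsilon\}$ satisfies $|\mathcal X|e^\upsilon\ge\frac1{2H}\sum_{\mathcal M_{p+1}}e^{S'}$. Consequently,
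$$\mathcal Y=\{x\in\mathcal M_p\cap\mathcal U:S'(x)\ge\upsilon-\iota m_0/2\}\quad\text{has size}\quad|\mathcal Y|\le|\mathcal X|e^{-\iota m_0/3}.$$

Let $m_1=\lceil\beta_pH\rceil$ for a small constant $\beta_p$. Let $\varsigma\le1$ be the power of $1/2$ with $\varsigma^{-m_1}\le|\mathcal X|<(2/\varsigma)^{m_1}$. Since $\varsigma\ge e^{-2/\beta_p}$, it can be included in the advice. Draw standard Gaussian $A'\in\mathbb R^{m_1\times n}$ and $\xi\in\mathbb R^{m_1}$. One plain call finds a maximizer $\tilde x\in\mathcal K$ of
$$S'(x)-\frac{\iota m_0}4\,\mathsf h(x)^2,\qquad\mathsf h(x)=\frac{\|A'x-\xi\|}{\varsigma\sqrt{m_1}}.$$
Consider three events, where $C_2$ is a constant specified below.

1. *Some $x\in\mathcal X$ has $\mathsf h(x)\le1$.* Each point has the same probability of doing so, which is at least $(c\varsigma)^{m_1}$. For distinct $x,x'\in\mathcal X$, the coordinates of $A'x'-\xi$ have conditional variance at least $\delta_{p+1}^2/2$ given $A'x-\xi$. The conditional probability for the second point is thus at most $(C\varsigma/\delta_{p+1})^{m_1}$. By the second moment method, the event has probability at least $(c\delta_{p+1})^{m_1}$.
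2. *Every $x\in\mathcal Y$ has $\mathsf h(x)>C_2$.* By the union bound, this fails with probability at most $e^{-\iota m_0/3}(CC_2)^{m_1}$.
3. *We have $|\mathsf h(x)-\mathsf h(x')|\le1$ for all $x,x'\in\mathcal K$ with $\|x-x'\|\le\delta_p$.* By (9), this fails with probability at most $e^{-H}$ if $\delta_p$ is small in terms of $\beta_p$.

Fix a sufficiently small $\zeta'>0$. Choose $\beta_p$ small in terms of $\delta_{p+1}$ and $\zeta'$, and then choose $\delta_p$. All three events then hold with probability at least $e^{-\zeta'H}$. Among $\lceil e^{2\zeta'H}\rceil$ independent repetitions, this happens at least once with probability $1-o(1)$.

For such a repetition, the first event and Lemma 2(a) give $S'(\tilde x)\ge\upsilon-\iota m_0/4$ and
$$\mathsf h(\tilde x)^2\le1+\frac{8TC_1H}{\iota m_0}\le(C_2-1)^2.$$
The last inequality specifies $C_2$, independently of $\beta_p$. Let $x'\in\mathcal M_p$ be nearest to $\tilde x$. The third event gives $\mathsf h(x')\le C_2$, so $x'\notin\mathcal Y$. For small $\delta_p$, Lemma 2(a) gives $S'(x')\ge\upsilon-\iota m_0/2$. Hence, $x'\notin\mathcal U$, and $|\langle\tilde x,x^\perp\rangle|>\eta-\delta_p\ge\eta/2$.

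The advice also identifies the successful repetition. Trying all advice uses $e^{O(\zeta'TH)}$ calls and gives a list of that size. For small $\zeta'$, this is at most $e^{\zeta H}$, and the first rule of Lemma 3 applies. ∎

## D Proof of Theorem 3 (Linear Lower Bound)

We use the instance (6) with $\theta=1$ and $d=n-1$, and may take $m=\lfloor cn\rfloor$. We keep the notation of Section B.3, where now $K^{-1}\le\psi_i\le K$. Constants $C$ depend only on $K$. The posterior is no longer close to a product measure, so we use
$$p(s)\propto\exp\big(-\tfrac12s^T\Gamma^{-1}s\big)\prod_i\psi_i(s_i),\qquad p_0(v)=p(s)\varphi_{d-m}(w).$$
Let $\Pi_0$ be the law of $\mathsf A^{-1}v$ for $v\sim p_0$. Then
$$\varphi_d(u)\prod_i\psi_i(s_i)=Z_0\det(\mathsf A)\,p_0(\mathsf Au),\qquad Z_0=\int\prod_i\psi_i(s_i)\,\gamma_d(du).\tag{17}$$
For small $c$, with probability $1-o(1)$, we have $\|\Gamma^{-1}-\mathrm{Id}\|\le\omega:=1/(3K^2+3)$. Comparison with Gaussian conditional densities then gives $p(s_I\mid s_{I^c})\le K^{2|I|}$. We may therefore take $V(j)=2j\log K$.

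**Step 1: A transport inequality.** We use the decomposition of Bauerschmidt and Bodineau [3]. The matrix $M=(1+2\omega)\mathrm{Id}-\Gamma^{-1}$ has eigenvalues in $[\omega,3\omega]$. Writing $e^{s^TMs/2}$ as a Gaussian integral expresses $p$ as a mixture $\int p^\xi\,\varpi(d\xi)$ of the product measures
$$p^\xi(s)\propto\prod_i\psi_i(s_i)\exp\big(\xi_is_i-\tfrac{1+2\omega}2s_i^2\big).$$
By (F2), each $p^\xi$ satisfies $T_2(K^2)$ and has coordinate variances at most $K^2$. The negative log-density of $\varpi$ has Hessian $M^{-1}-\operatorname{Cov}(p^\xi)\succeq\mathrm{Id}$, so $\varpi$ satisfies $T_2(1)$. The variance bound also gives $D(p^\xi\|p^{\xi'})\le K^2\|\xi-\xi'\|^2/2$, and hence $W_2(p^\xi,p^{\xi'})\le K^2\|\xi-\xi'\|$.

Given a law $\nu$ for $s$, adjoin $\xi$ using its conditional law given $s$ under the mixture. Let $\varpi'$ be the resulting law of $\xi$. By the chain rule,
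$$D(\nu\|p)=D(\varpi'\|\varpi)+\mathbb E\,D\big(\nu(\cdot\mid\xi)\,\|\,p^\xi\big).$$
Passing through the intermediate law $\int p^\xi\,\varpi'(d\xi)$ gives $W_2(\nu,p)\le(K+K^2)\sqrt{2D(\nu\|p)}$. Thus, $p_0$ and its marginals satisfy $T_2(C)$.

**Step 2: Posterior moments.** Let $u,u'\sim\sigma$ be independent, and put $\rho=\langle u,u'\rangle/d$. As in [9], a Hermite expansion gives
$$\mathbb E_0\prod_i\psi_i(s_i)\psi_i(s_i')=\Xi(\rho)^m,\qquad\Xi(\rho)=1+\sum_{j\ge3}b_j\rho^j.$$
Here $b_j=\mathbb E[(\mathbb E[h_j(g)\mid y])^2]$ and $\sum_jb_j\le K$. The terms $j=1,2$ vanish by (4). It follows that
$$|\Xi^m-1|\le Cm|\rho|^3e^{mK\rho^2},\qquad|\Xi^m-1-mb_3\rho^3|\le C(m\rho^4+m^2\rho^6)e^{mK\rho^2}.$$
For $mK\le d/4$, we also have $\mathbb E[|\rho|^je^{mK\rho^2}]\le C_jd^{-j/2}$.

In particular, $\mathbb E_0Z^2\le C$. Since $\mathbb E_0Z_0=1$, the Cauchy–Schwarz and Markov inequalities give $\mathbb P(Z_0>d)\le C/\sqrt d$.

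For any vector-valued $F$, a change of measure gives
$$\mathbb E\|\mathbb E_\Pi F\|=\mathbb E_0\Big\|\int F\prod_i\psi_i\,d\sigma\Big\|\le\big(\mathbb E[\langle F(u),F(u')\rangle\,\Xi(\rho)^m]\big)^{1/2}.$$
For $F(u)=u$, the inner product is $d\rho$, which has mean zero. The last expectation is then at most $Cm/d$. For $F(u)=uu^T-\mathrm{Id}$, the inner product is $d^2\rho^2-d$, which is orthogonal to both $1$ and $\rho^3$. The last expectation is then at most $C(m/d+m^2/d^2)$.

Thus, $\|\mathbb E_\Pi u\|$ and $\|\mathbb E_\Pi uu^T-\mathrm{Id}\|_F$ have bounded expectations. With probability $1-o(1)$,
$$\Delta(\Pi,\gamma_d)^2\le\log d,\qquad Z_0/Z\le d^2.$$
Fix such data. By (13) and (17), Lemma 8 applies to $\Pi$ with $\kappa=C\log d$. Use part (b), with $I$ consisting of coordinates of $w$. These coordinates have bounded second moments under both $\Pi$ and $\Pi_0$. Step 1 couples the remaining coordinates, so $W_2(\Pi,\Pi_0)^2\le C\log d$. Therefore,
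$$\Delta(\Pi_0,\gamma_d)^2\le C\log d.\tag{18}$$
In particular, every coordinate of $v\sim p_0$ has second moment at most $C\log d$.

**Step 3: Sliced quadrics.** Let $\mathcal T$ be the set defined by (14). Suppose that $\Pi(E\cap\mathcal T)\ge1/(HQ)$, and let $\nu=\Pi(\cdot\mid E\cap\mathcal T)$. Lemma 8 applies with $\kappa=\log Q+C\log d$.

For heavy $\tau$, Lemma 8(b) and Step 1 couple all but four coordinates at cost $C\kappa$. Those four cost at most $C\log d$, by (14) and (18). Hence, $W_2(\nu_\tau,\Pi_0)^2\le C\kappa$, and (18) gives $\Delta(\nu_\tau,\gamma_d)^2\le C\kappa$.

Apply Lemma 7 with $\nu_0=\gamma_d$, $D_0=0$, $W=C\kappa=o(d)$ and $\delta=\frac18$. Then $j_0\le C\kappa$ and $U(j_0)\le C\kappa\log d$. For small $c$, we eventually obtain
$$-\log\sigma(E)\le C\kappa\log d\le CcH+C\log^2n\le H/2.$$
Since $HQ/N=e^{-(1-o(1))H}$, condition (7) holds. Lemma 4 completes the proof. ∎
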